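# GREEDY HIGHWAYS CAN NEED EXPONENTIALLY MANY ITERATIONS: A NEAR-TIGHT LOWER BOUND AND A REPAIR FOR DETERMINISTIC MDPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Highway Value Iteration stores a greedy policy every $K$ iterations and maximizes over multi-step returns of all stored policies. It is meant to make credit assignment fast even when the horizon $H=1/(1-\gamma)$ is long. We determine its worst case with unlimited lookahead depth, up to a logarithmic factor. For every $K$, and every $H$ above a constant multiple of $K$, we construct a deterministic MDP with only $O(\log(H/K))$ states on which halving the error takes $\Omega(H/\log(H/K))$ iterations. One-step Value Iteration never needs more than $O(H)$. For $K=1$ the same bound holds for Howard's Policy Iteration, which sharpens a recent exponential lower bound to an almost tight one in the horizon. For $K\ge2$, supplying one extra behavioral policy can turn a run of $K+1$ iterations into an exponentially long one. We then replace the greedy policy by a policy traced back from the operator's own maximizing trajectories. With $K=2n+1$ and initial values at most the optimal ones, this variant solves every deterministic MDP with $n$ states and $m$ state-action pairs exactly in $O(mn^2\log n)$ iterations. The bound holds for every discount factor, whatever other deterministic policies are supplied between rounds.

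## 1 INTRODUCTION

One-step Value Iteration (VI) can need order $H$ iterations to halve its error. *Highway Reinforcement Learning* (HRL; extended in Wang et al., 2024) addresses this with an operator that follows each of several behavioral policies for any number of steps and keeps the best result. A single application is at least as good as a Bellman backup. HRL proves a faster rate when the behavioral policies already act optimally over stretches of several steps.

Its algorithm, Highway VI, has to find such policies itself, and it does so by collecting greedy policies. This leaves open whether the complete algorithm escapes the horizon. A chain with $H$ states is not an informative obstacle, since such a problem is as large as its horizon. The question is whether the number of iterations can be bounded by a polynomial in the size of the MDP and $\log H$.

Zhong & Ye (2026) recently proved that Howard's Policy Iteration (PI) can take exponential time on deterministic MDPs. Their result does not decide the question. Highway VI reuses every earlier policy, and between two policy updates it may perform far more backups than there are states.

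We prove three things, all for unlimited lookahead depth. 1) For every update interval, Highway VI can be almost as slow as VI on a deterministic MDP of logarithmic size, and so can PI. 2) Highways exhibit a Braess paradox: an additional behavioral policy can cause an exponential slowdown. 3) On deterministic MDPs, changing which policy is stored gives an iteration bound independent of the discount and the rewards, provided the behavioral policies are deterministic and the update interval is at least $2n+1$.

## 2 PRELIMINARIES

A *deterministic MDP* is a directed graph with $n$ states and $m$ edges (state-action pairs), a reward on each edge, and a discount $\gamma=1-1/H\in(0,1)$. Every state has an outgoing edge. All policies in this paper are deterministic and stationary, so a policy selects one edge per state. We write $V^\pi$ for the value function (VF) of $\pi$, $V^*$ for the optimal VF, and $\mathcal B^\pi,\mathcal B$ for the Bellman Expectation and Optimality Operators. Norms are supremum norms, and $\log$ has base 2.

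The *Highway Operator* of a nonempty policy set $\widehat\Pi$, with unlimited lookahead depth, is
$$\mathcal G^{\widehat\Pi}V=\max_{\pi\in\widehat\Pi}\ \sup_{h\ge0}\ (\mathcal B^\pi)^h\mathcal BV. \tag{1}$$
It is monotone, and it is a $\gamma$-contraction with fixed point $V^*$ (HRL, Theorem 1). Taking $h=0$ and $h\to\infty$ shows
$$\mathcal G^{\widehat\Pi}V\ge\mathcal BV,\qquad \mathcal G^{\widehat\Pi}V\ge V^\pi\quad(\pi\in\widehat\Pi). \tag{2}$$

*Highway VI* (HRL, Algorithm B.1) takes an initial VF $V_0$, an initial policy set $\widehat\Pi_0$ and an interval $K$. In iterations $k=1,K+1,2K+1,\dots$ it first adds a greedy policy for $V_{k-1}$ to the current set $\widehat\Pi$. In every iteration it sets $V_k=\mathcal G^{\widehat\Pi}V_{k-1}$. By contraction, its error is halved within $\lceil H\ln2\rceil$ iterations.

## 3 THE LIMITS OF GREEDY HIGHWAYS

The following three theorems hold with one absolute constant $C$.

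**Theorem 1** *(Lower Bound for Highway VI) For every integer $K\ge1$ and every $H\ge CK$, there are a deterministic MDP with at most $C\log(H/K)$ states and at most four actions per state, and a VF $V_0\le V^*$, such that Highway VI with $\widehat\Pi_0=\emptyset$ satisfies*
$$\|V_k-V^*\|\ \ge\ \Big(1-\frac{Ck}{H}\Big)\|V_0-V^*\|\ \ge\ \tfrac12\|V_0-V^*\|\qquad\text{for all }k\le\frac{H}{C\log(H/K)}. \tag{3}$$
*In particular, halving the error can take $K\cdot2^{\Omega(n)}$ iterations.*

Proofs are in Appendix A. Throughout this exponentially long stretch, the progress is within a constant factor of what VI guarantees. The greedy policies are unique, so tie-breaking is irrelevant. Shaping the rewards with the potential $V_0$ gives the same statement with $V_0=0$.

**Theorem 2** *(Lower Bound for PI) For every $H\ge C$, there are a deterministic MDP with at most $C\log H$ states and at most four actions per state, and an initial policy, such that the VFs $V_k=V^{\pi_k}$ of Howard's PI satisfy eq. (3) with $K=1$.*

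The halving time is optimal up to a factor $O(\log H)$. The number of states is optimal up to a constant factor, since PI visits at most $4^n$ policies.

**Theorem 3** *(Braess Paradox) For every $K\ge2$ and $H\ge CK$, there are a deterministic MDP with at most $C\log(H/K)$ states, a VF $V_0\le V^*$ and a policy $\bar\pi$ such that Highway VI satisfies:*

*1) if $\widehat\Pi_0=\emptyset$, then $V_{K+1}=V^*$;*

*2) if $\widehat\Pi_0=\{\bar\pi\}$, then $\|V_k-V^*\|\ge\frac12\|V^*\|>0$ for all $k\le H/(C\log(H/K))$.*

Enlarging $\widehat\Pi$ never worsens a single backup of a VF below $V^*$. Theorem 3 shows that this comparison fails for whole runs.

All three constructions use a binary counter that controls a cycle of total weight $x$. Each greedy step raises $x$ by only one, although much better cycles exist. For $K\ge2$ the difficulty is that the intermediate backups could erase the counter. We protect it with *latches*: three-state cycles with a large reward, around which a stored highway travels once per backup. The maximization spends every backup on these laps, and this preserves the counter. Yet the greedy policy never closes a latch.

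## 4 ALGORITHM

In the latch construction, the maximizing trajectories keep traversing excellent cycles that the greedy policy misses. We therefore read the new policy off these trajectories.

Let $K\ge2n+1$, and call iterations $(i-1)K+1,\dots,iK$ *round* $i$. The policy set is fixed during a round. In every iteration of a round except the first, each $V_k(s)$ is attained by a walk of between $1$ and $n$ edges that bootstraps from $V_{k-1}$ (Lemma 4). Call this walk a *hop*. A *lasso* is a simple path followed by a simple cycle repeated forever, with no state repeated before the cycle closes.

**Traceback Highway VI.** At the end of round $i$:

1. From each state $u$, concatenate the hops of the last $2n$ iterations, latest first.
2. Find the first repeated state of this walk, record the lasso that ends there, and erase its cycle from the walk. Repeat until the walk is a simple path.
3. Let $\mu^u$ be any policy that follows the recorded lasso with the largest return from $u$.
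4. Let $\mu_i$ act at each state $s$ like a policy $\mu^u$ with the largest $V^{\mu^u}(s)$. Store $\mu_i$ in place of the greedy policy.

The operator is unchanged, and one policy is stored per round, as before.

## 5 THEORETICAL ANALYSIS

**Theorem 4** *(Horizon-Free Convergence) Consider any deterministic MDP with $n\ge2$, any $\gamma\in(0,1)$, any $V_0\le V^*$ and any $K\ge2n+1$. Let each round use an arbitrary nonempty set of deterministic stationary policies, subject only to round $i+1$ containing $\mu_i$. Then:*

*1) $\|V_{(i+1)K}-V^*\|\le\big(1-\frac1{2n}\big)^i\,\|V_0-V^*\|$ for all $i\ge1$;*

*2) $V_{(i+1)K}=V^*$ for all $i>2m(4n\ln n+2)$.*

The other policies may be added or removed adversarially between rounds, so the exponential slowdown of Theorem 3 cannot occur. Theorem 1 also covers $K=2n+1$: fix the ratio $H/K$, which determines $n$, and then choose $K$. The two rules for storing policies are thus exponentially separated with the same operator, MDP and interval.

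| Method | Iterations to halve the error on deterministic MDPs |
|---|---|
| VI | at most $\lceil H\ln 2\rceil$ |
| PI | can be $\Omega(H/\log H)$, with $n=O(\log H)$ |
| Highway VI, any $K\le H/C$ | can be $\Omega(H/\log H)$, with $n=O(\log H)$ |
| Traceback Highway VI, $K=2n+1$, $V_0\le V^*$ | at most $(2n+1)^2$; exact after $O(mn^2\log n)$ |

Table 1: Worst-case behavior. Both highway methods use unlimited lookahead depth.

## 6 RELATED WORK

PI terminates in $O(mH\log H)$ iterations (Scherrer, 2016, improving Ye, 2011, and Hansen et al., 2013). Exponential lower bounds were proved for stochastic MDPs by Fearnley (2010) and Hollanders et al. (2012), and for deterministic MDPs by Zhong & Ye (2026). The last is the closest work. Two cycles that encode a binary counter and update each other, as in our case $K=1$, appear there. At the discount they specify, their bound is a small fixed power of $H$, and it concerns exact optimality. Theorem 2 is almost linear in $H$ and concerns halving the error. Friedmann (2013) proved a superpolynomial bound against a different form of memory in parity games. We know of no earlier lower bound for Highway VI that allows arbitrarily many backups between policy updates.

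Madani (2002) extracted optimal cycles from the "history walks" of one-step VI under the average-reward criterion, and our traceback builds on that idea. His analysis needs one edge per iteration, and he notes that it breaks for Gauss-Seidel updates. Theorem 4 handles discounting and hops of unequal lengths. Step 4 is policy switching (Chang et al., 2004). The passage from a geometric rate to exact termination follows the elimination arguments of Ye (2011) and Post & Ye (2015). Discount-independent bounds on deterministic MDPs are known for the simplex method (Post & Ye, 2015) and for cycle-gated PI (Qiao et al., 2026). The dedicated $O(mn)$ solver of Madani et al. (2010) is faster than our algorithm. What Theorem 4 adds is a guarantee that survives arbitrary deterministic highways.

Theorem 3 is named after the traffic paradox of Braess (1968). Jong et al. (2008) observed empirically that temporal abstraction can hinder learning.

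## 7 CONCLUSIONS

With greedy policy collection, unlimited depth and memory improve on the worst-case halving time of VI by at most a logarithmic factor, even on very small deterministic MDPs. On deterministic MDPs, storing traced-back policies removes the horizon entirely. Our results do not cover bounded depths, the softmax and averaged operators, or the first-in-first-out variant of Wang et al. (2024). Theorem 4 does not cover stochastic transitions or stochastic behavioral policies.

## REFERENCES

- D. Braess. Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*, 1968.
- H. S. Chang, R. Givan, E. Chong. Parallel rollout for online solution of partially observable Markov decision processes. *Discrete Event Dyn. Syst.*, 2004.
- J. Fearnley. Exponential lower bounds for policy iteration. *ICALP*, 2010.
- O. Friedmann. A superpolynomial lower bound for strategy iteration based on snare memorization. *Discrete Appl. Math.*, 2013.
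- T. Hansen, P. Miltersen, U. Zwick. Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor. *JACM*, 2013.
- R. Hollanders, J.-C. Delvenne, R. Jungers. The complexity of policy iteration is exponential for discounted Markov decision processes. *CDC*, 2012.
- HRL. *Highway Reinforcement Learning*. Conference-length manuscript, whose numbering we use.
- N. Jong, T. Hester, P. Stone. The utility of temporal abstraction in reinforcement learning. *AAMAS*, 2008.
- O. Madani. Polynomial value iteration algorithms for deterministic MDPs. *UAI*, 2002.
- O. Madani, M. Thorup, U. Zwick. Discounted deterministic Markov decision processes and discounted all-pairs shortest paths. *ACM Trans. Algorithms*, 2010.
- I. Post, Y. Ye. The simplex method is strongly polynomial for deterministic Markov decision processes. *Math. Oper. Res.*, 2015.
- X. Qiao, J. Xu, X. Wang, T. Yao. Strongly polynomial multi-switch policy iteration via cycle gating. arXiv:2612.19503, 2026.
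- B. Scherrer. Improved and generalized upper bounds on the complexity of policy iteration. *Math. Oper. Res.*, 2016.
- Y. Wang, M. Strupl, F. Faccio, Q. Wu, H. Liu, M. Grudzień, X. Tan, J. Schmidhuber. Highway reinforcement learning. arXiv:2405.18289, 2024.
- Y. Ye. The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate. *Math. Oper. Res.*, 2011.
- H. Zhong, Y. Ye. Policy iteration is not polynomial for deterministic Markov decision processes: the price of algorithmic anarchy. arXiv:2609.40147, 2026.

## A THEOREM PROOFS

We use two elementary facts.

**(F1)** If $\pi$ is greedy for $V$ and $V\le V^\pi$, then $\sup_h(\mathcal B^\pi)^h\mathcal BV=V^\pi$. Indeed, $(\mathcal B^\pi)^{h+1}V$ is at most $V^\pi$ and converges to it.

**(F2)** Let $W\le V^\pi+\kappa$ on a set $Z$, with $\kappa\ge0$. If $\pi$ leads from $s$ to $s'\in Z$ in exactly $h$ steps, then $(\mathcal B^\pi)^hW(s)\le V^\pi(s)+\kappa$. Indeed, the left side equals $V^\pi(s)+\gamma^h(W-V^\pi)(s')$.

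### A.1 THE CORE

Let $d$ be the largest integer with $H\ge10^4K(d+1)2^d$. For large $C$ we have $d\ge2$. Put
$$X=2^d,\qquad\ell=d+1,\qquad\eta=\tfrac1{2\ell},\qquad M=200X.$$
Then $\ell\le\log(H/K)$ and
$$10^4K\ell X\le H\le3\cdot10^4K\ell X. \tag{4}$$
For an integer $z$, write $z_j=z\bmod2^j$.

**States and edges.** The *core* has $12d+10$ states. Each has a level $\operatorname{lev}$ and a weight $\omega$.

- The *hub* $o$ has level 0 and weight 0. It has edges to $[d-1,0]$ and $[d-1,1]$.
- The *ring states* $[j,\beta]$, for $0\le j<d$ and $\beta\in\{0,1\}$, have level $j+1$ and weight $\beta2^j$. They have edges to both states $[j-1,\cdot]$, or to $o$ if $j=0$.
- The *counter states* $\langle\tau,j,\lambda\rangle$, for $0\le j\le d$ and $\tau,\lambda\in\{-1,0,1\}$, have level $j+1$. Their weight is $\tau2^j$ if $\lambda=0$, and 0 otherwise. They have edges to the three states $\langle\tau,j-1,\cdot\rangle$, or to $o$ if $j=0$.
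- The states $p_j$, for $0\le j<d$, have level $j+2$ and weight 0. Each has one edge, to $\langle1,j,1\rangle$.

An edge $v\to u$ has reward $\gamma^{D}\omega(u)$, where $D=\operatorname{lev}(u)+1$. Thus $D=\operatorname{lev}(v)$ if $v\ne o$, and $D=\ell$ if $v=o$. These rewards have absolute value at most $X$.

**Policies.** Define three affine functions of $y$:
$$\phi_{j,-1}(y)=2^j-\tfrac32-y,\qquad\phi_{j,0}(y)=0,\qquad\phi_{j,1}(y)=y-2^{j+1}+\tfrac32 .$$
Let $0\le y<2^{j+1}$ be an integer. All three values are below $2^j$. The outer two are half-integers with negative sum, so the largest of the three is nonnegative and exceeds the others by at least $\frac12$. The largest is $\phi_{j,0}$ exactly when $2^j-1\le y\le2^{j+1}-2$, that is, when bit $j$ of $y+1$ is one.

For $0\le x<X$, the policy $\rho_x$ chooses among the states $[j,\cdot]$ the one whose $\beta$ is bit $j$ of $x$. Among the states $\langle\tau,j,\cdot\rangle$ it chooses the $\lambda$ that maximizes $\phi_{j,\lambda}(x_{j+1})$. So the ring holds $x$ and the counter holds $z=x+1$.

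Let $f_x(v)$ be the total weight of the states that $\rho_x$ enters on its way from $v$ to $o$, with $f_x(o)=0$. Then
$$f_x(\langle\tau,j,\lambda\rangle)=\tau z_j,\qquad f_x(p_j)=z_j .$$
The only cycle of $\rho_x$ has length $\ell$ and weight $x$. Substitution into the Bellman equation gives
$$V^{\rho_x}(v)=\gamma^{\operatorname{lev}(v)}\big(f_x(v)+L_x\big),\qquad L_x=\frac{\gamma^\ell x}{1-\gamma^\ell}. \tag{5}$$
Since $H/\ell-1\le\gamma^\ell/(1-\gamma^\ell)\le\gamma H/\ell$, eqs. (4) and (5) yield
$$|V^{\rho_x}-L_x|\le2X,\qquad \frac{L_x}H\le\frac{\gamma X}3,\qquad 9999\,KX\le L_{x+1}-L_x\le3\cdot10^4KX. \tag{6}$$
In particular, multiplying by $\gamma$ changes any number of absolute value at most $L_x+(K+3)M$ by at most $X$. We use this below without comment.

**Sources.** Each core state $v$ has a *source* $\sigma(v)$ and a constant $c(v)$. The last column is derived in the proof of Lemma 1.

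| $v$ | $\sigma(v)$ | $c(v)$ | score of $v$ |
|---|---|---|---|
| $\langle\tau,j,\lambda\rangle$, $j<d$ | $\langle\lambda,j+1,0\rangle$ | $\phi_{j,\lambda}(0)-2^{j+2}-\omega(v)$ | $\phi_{j,\lambda}(z_{j+1})-2^{j+2}$ |
| $[j,1]$ | $\langle1,j+1,0\rangle$ | $-2^j-(j+1)/\ell$ | $z_{j+1}-(j+1)/\ell$ |
| $[j,0]$ | $p_j$ | $\eta-(j+1)/\ell$ | $z_j+\eta-(j+1)/\ell$ |
| $o$ | $\langle0,0,0\rangle$ | $0$ | $0$ |
| $\langle\tau,d,\lambda\rangle$ | $\langle0,d,0\rangle$ | $-5X$ | not needed |
| $p_j$ | $\langle0,j+1,0\rangle$ | $-5X$ | not needed |

Put $\xi(v)=\gamma^{\operatorname{lev}(v)+1}c(v)$, so $|\xi|\le5X$. The next lemma says that copying values from the sources makes the greedy step add one to $x$.

**Lemma 1** *(Increment) Let $0\le x\le X-2$ and $P(v)=V^{\rho_x}(\sigma(v))+\xi(v)$. Suppose that $|U-S-P|\le250KX/H$ on the core, for a constant $S$ with $|S|\le250KX$. Then at every core state $v$, the edge of $\rho_{x+1}$ is the unique maximizer of $r(v\to u)+\gamma U(u)$ among core edges, and this maximum exceeds $U(v)$.*

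*Proof:* Define $g$ by $P(v)=\gamma^{\operatorname{lev}(v)+1}(L_x+g(v))$, and call $\omega(v)+g(v)$ the *score* of $v$. In the first four rows of the table, the source is one level above $v$. There eq. (5) gives $g(v)=f_x(\sigma(v))+c(v)$, and hence the listed scores. In the last two rows, the source has the same level as $v$ and $f_x=0$, so $g(v)=-5X+L_x/(\gamma H)\le-4X$. No core edge enters these states.

For an edge $v\to u$ with $D=\operatorname{lev}(u)+1$,
$$r(v\to u)+\gamma P(u)=\gamma^{D+1}\big(L_x+\operatorname{score}(u)\big)+\gamma^D\omega(u)/H,\qquad P(v)=\gamma^{D+1}\big(L_x+\tilde g(v)\big).$$
Here $\tilde g=g$ except that $\tilde g(o)=x$, because $L_x=\gamma^\ell(L_x+x)$.

We claim that the score of the successor chosen by $\rho_{x+1}=\rho_z$ exceeds $\tilde g(v)$, and the score of every other successor, by at least $\eta$.

*Counter.* Among the states $\langle\tau,j,\cdot\rangle$, the choice of $\rho_z$ has the best score by a margin of at least $\frac12$, and this score is at least $-2^{j+2}$. For $v=\langle\tau,j,\lambda\rangle$ with $j<d$, we have $g(v)\le-3\cdot2^j$, while the chosen successor has score at least $-2\cdot2^{j}$. For the states in the last two rows, the chosen successor has score at least $-3X$.

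*Ring.* The score of $[j,1]$ minus that of $[j,0]$ is $2^j-\eta$ if bit $j$ of $z$ is one, and $-\eta$ otherwise. So the choice of $\rho_z$ wins by at least $\eta$, with score at least $z_{j+1}-(j+1)/\ell$. For $v=[j,\beta]$ we have $g(v)\le z_j+\eta-(j+1)/\ell$. Its chosen successor has score at least $z_j-j/\ell$, also when $j=0$, and the difference is at least $\eta$. For $v=o$, the chosen successor has score at least $z-d/\ell=x+2\eta$. This proves the claim.

Since $\gamma^{D+1}\ge\frac12$, the margins between the main terms are at least $\eta/2$. By eq. (4), each of $|\omega|/H$, $|S|/H$ and $|U-S-P|$ is at most $\eta/20$. Hence each of $r(v\to u)+\gamma U(u)$ and $U(v)$ is within $3\eta/20$ of $S$ plus its main term. As $6\eta/20<\eta/2$, all comparisons remain strict. $\square$

### A.2 PROOF OF THEOREM 2, AND OF THEOREM 1 FOR $K=1$

Take two copies of the core, numbered 0 and 1. Give each state $v$ an *exit* edge to $\sigma(v)$ in the other copy, with reward $M+\xi(v)$. Let $\pi_x$ follow $\rho_x$ in copy $x\bmod2$ (the *active* copy) and exit everywhere in the other (the *passive* copy).

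On the active copy, $V^{\pi_x}=V^{\rho_x}$ is within $2X$ of $L_x$. On the passive copy,
$$V^{\pi_x}(v)=M+\xi(v)+\gamma V^{\rho_x}(\sigma(v)),$$
which is within $8X$ of $L_x+M$.

Let $x\le X-2$, and consider a greedy step at $V^{\pi_x}$. On the passive copy, Lemma 1 applies with $S=M-L_x/H$ and error at most $2X/H$. The exit of a passive state $v$ has value exactly $V^{\pi_x}(v)$, so this copy switches to $\rho_{x+1}$. On the active copy, core edges have value at most $L_x+3X$ and exits have value at least $L_x+2M-14X$, so this copy exits. Hence $\pi_{x+1}$ is the unique greedy policy, and PI visits $\pi_0,\pi_1,\dots,\pi_{X-1}$.

Now run Highway VI from $V_0=V^{\pi_0}$, and suppose that $V_x=V^{\pi_x}$. Then $\mathcal BV_x\le L_x+413X$. For $x'\le x$ we have $L_{x'}-2X\le V^{\pi_{x'}}\le L_{x'}+208X$. By (F2) with $\kappa=L_x-L_{x'}+415X$, and by eq. (6),
$$(\mathcal B^{\pi_{x'}})^h\mathcal BV_x\le L_x+623X<L_{x+1}-2X\le V^{\pi_{x+1}}\qquad\text{for all }h.$$
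Together with (F1), this gives $V_{x+1}=V^{\pi_{x+1}}$. So both algorithms have the same iterates for $k\le X-1$.

For these $k$, eq. (6) gives $V_k-V_0\le O(kX)$ at every state, with an absolute implied constant. Always exiting shows $V^*\ge195XH$, so $\|V_0-V^*\|\ge XH$. At a state that maximizes $V^*-V_0$, we obtain
$$\|V_k-V^*\|\ge\|V_0-V^*\|-O(kX)\ge\big(1-O(k/H)\big)\|V_0-V^*\|. \tag{7}$$
By eq. (4), $KX-1\ge H/(6\cdot10^4\log(H/K))$. Hence eq. (3) holds for large $C$. $\square$

### A.3 PROOF OF THEOREM 1 FOR $K\ge2$

Take one core and a sink $\bot$ with a self-loop of reward 0. For each core state $v$, add three states $a_v,b_v,q_v$. The non-sink states have the following edges.

| State | Edge used by $\bar\pi$ | Other edges |
|---|---|---|
| $v$ | to $a_v$, reward $40X+\xi(v)$ | the core edges |
| $a_v$ | to $b_v$, reward $0$ | to $\sigma(v)$, reward $0$ |
| $b_v$ | to $q_v$, reward $0$ | to $o$, reward $40X$ |
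| $q_v$ | to $\bot$, reward $M+\gamma^2V^{\rho_0}(\sigma(v))$ | to $a_v$, reward $M$ |

The middle column defines the policy $\bar\pi$. Let $\pi_x$ now follow $\rho_x$ on the core and the right column elsewhere. The latch of $v$ is the cycle $a_v\to b_v\to q_v\to a_v$.

Fix $x$, and define
$$\alpha_0(v)=\gamma V^{\rho_x}(\sigma(v)),\quad A_0=L_x,\qquad \alpha_{t+1}(v)=\gamma^2M+\gamma^3\alpha_t(v),\quad A_{t+1}=\gamma^2M+\gamma^3A_t .$$
Then $\alpha_t(v)-A_t=\gamma^{3t}(\alpha_0(v)-L_x)$ and $0\le A_t\le L_x+tM$. For $t\le K$, eqs. (4) and (6) give $(1-\gamma^2)M+(1-\gamma^3)A_t\le X+5KM/H\le2X$. Therefore
$$|\alpha_t(v)-A_t|\le3X\quad(t\ge0),\qquad M-2X\le A_{t+1}-A_t\le M\quad(0\le t\le K). \tag{8}$$
If $x+t\ge1$ and $t\le K$, then $\alpha_t(v)\ge M-5X$, whereas $|V^{\rho_0}|\le2X$. In that case,
$$M+\gamma\alpha_t(v)>r(q_v\to\bot). \tag{9}$$

Call $U$ an *$(x,t)$-wave* if $U(\bot)=0$ and, for all core states $v$,
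$$U(a_v)=\alpha_t(v),\qquad\max\{U(v),U(b_v)\}\le A_t+50X,\qquad U(q_v)\le M+\gamma\alpha_t(v), \tag{10}$$
and if, when $t\ge1$, also
$$U(v)=40X+\xi(v)+\gamma\alpha_t(v),\qquad U(b_v)=\alpha_t(v)/\gamma,\qquad U(q_v)\le A_t+60X. \tag{11}$$
For $1\le t\le K+1$, eqs. (8) and (11) imply the two inequalities in eq. (10). Direct evaluation shows that $V^{\pi_x}$ is an $(x,0)$-wave and that $V^{\bar\pi}$ is a $(0,1)$-wave.

**Lemma 2** *(Backups Preserve the Counter) Let $\widehat\Pi=\{\bar\pi,\pi_1,\dots,\pi_x\}$, $0\le t\le K$ and $x+t\ge1$. If $U$ is an $(x,t)$-wave, then $\mathcal G^{\widehat\Pi}U$ is an $(x,t+1)$-wave.*

*Proof:* The value at $\bot$ remains 0. Let $W=\mathcal BU$ and $y_v=M+\gamma\alpha_t(v)$. Let $Z$ consist of the core and the states $a_v$. Eqs. (8)–(10) give
$$W\le A_t+51X\ \text{ on }Z,\qquad W(b_v)\le\max\{\gamma y_v,\ A_t+90X\},\qquad W(q_v)=y_v .$$

*The highway $\bar\pi$.* Following $\bar\pi$ from $b_v$, $a_v$ or $v$, and stopping at $q_v$, yields respectively
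$$\gamma y_v,\qquad\gamma^2y_v=\alpha_{t+1}(v),\qquad40X+\xi(v)+\gamma^3y_v . \tag{12}$$
These are the values required of an $(x,t+1)$-wave. Each is at least $A_t+194X$, so each is at least the value of $W$ at the same state. Hence stopping earlier is no better. By eq. (9), continuing to $\bot$ is no better either. From $q_v$, this highway yields $y_v\le A_{t+1}+5X$.

*The highways $\pi_{x'}$, for $1\le x'\le x$.* After $h\ge1$ steps from any non-sink state, $\pi_{x'}$ is in $Z$. On $Z$ we have $V^{\pi_{x'}}\ge L_{x'}-3X$, so (F2) applies with $\kappa=A_t-L_{x'}+54X\ge0$.

At $v$, $a_v$ and $b_v$ we have $V^{\pi_{x'}}\le L_{x'}+40X$. There these highways yield at most $A_t+94X$, which is less than the values in eq. (12). At $q_v$ we have $V^{\pi_{x'}}\le L_{x'}+M+3X$. There they yield at most $A_t+M+57X\le A_{t+1}+59X$, as eq. (11) requires. $\square$

**Lemma 3** *(The Greedy Policy Misses Every Latch) If $U$ is an $(x,t)$-wave with $1\le t\le K$ and $x\le X-2$, then $\pi_{x+1}$ is its unique greedy policy.*

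*Proof:* Write $V^{\rho_x}(\sigma(v))=L_x+\delta(v)$, where $|\delta|\le2X$. On the core, eq. (11) becomes
$$U(v)=S+P(v)-(1-\gamma^{3t+2})\delta(v),\qquad S=40X+\gamma A_t-L_x-\gamma^{3t+1}L_x/H .$$
Here $|S|\le242KX$, and the term containing $\delta$ has absolute value at most $10KX/H$. So Lemma 1 applies. The edge $v\to a_v$ has value exactly $U(v)$, and therefore the core follows $\rho_{x+1}$.

On the core we also have $\gamma U\ge A_t+30X$. At $a_v$, the edge to $\sigma(v)$ thus beats the edge to $b_v$, whose value is $\alpha_t(v)\le A_t+3X$. At $b_v$, the edge to $o$ has value at least $A_t+70X$, and the edge to $q_v$ has value at most $A_t+60X$. At $q_v$, the edge to $a_v$ wins by eq. (9). $\square$

*The run.* Let $V_0$ equal $0$ at $\bot$ and at each $q_v$, $-M$ at each $b_v$, $-2M$ at each $a_v$, and $-3M$ on the core. Its unique greedy policy is $\bar\pi$, and $V_0\le0\le V^{\bar\pi}\le V^*$. By (F1), $V_1=V^{\bar\pi}$. By Lemma 2, $V_k$ is a $(0,k)$-wave for $1\le k\le K$.

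Suppose that $U=V_{(x+1)K}$ is an $(x,t)$-wave with $1\le t\le K$ and $x\le X-2$, and that the stored set is $\{\bar\pi,\pi_1,\dots,\pi_x\}$. By Lemma 3, the next iteration stores $\pi_{x+1}$. By Lemma 2, at every non-sink state both $U$ and its backup through the old policies are at most
$$L_x+(K+1)M+60X<L_{x+1}-3X\le V^{\pi_{x+1}} .$$
By (F1), the next iterate is therefore $V^{\pi_{x+1}}$, which is an $(x+1,0)$-wave. The following $K-1$ iterations turn it into an $(x+1,K-1)$-wave. Since $K-1\ge1$, the induction continues.

Thus, for $1\le k\le KX$, the iterate $V_k$ is an $(x,t)$-wave with $xK\le k$ and $t\le k$. Eqs. (6), (8) and (10) give $V_k\le O(kX)$, and hence $V_k-V_0\le O(kX)$. Staying on a latch forever shows that
$$\|V_0-V^*\|\ge V^*(q_v)\ge M/(1-\gamma^3)\ge MH/3 .$$
So eq. (7) holds again, and eq. (3) follows as in A.2. The MDP has $48d+41$ states. $\square$

### A.4 PROOF OF THEOREM 3

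Start from the MDP of A.3, and let $\Gamma=\|V^*\|+1$. Add a new sink $\bot'$ with a self-loop of reward 0. Give every old state $s$, including $\bot$, a *jump* edge to $\bot'$ with reward $V^*(s)-\Gamma<0$. This leaves $V^*$ unchanged. Let $V_0(\bot')=0$, and let $V_0$ be so negative elsewhere that $V_0\le V^*-\Gamma$ there and the greedy policy jumps everywhere. Below we describe VFs on the old states only.

1) By (F1), $V_1=V^*-\Gamma$. The highways of the jumping policy never exceed $\mathcal BV$, so $V_k=V^*-\gamma^{k-1}\Gamma$ for $k\le K$. Every greedy policy for $V_K$ is optimal. By eq. (2), $V_{K+1}=V^*$.

2) Since $\mathcal BV_0=V^*-\Gamma<0\le V^{\bar\pi}$, we now have $V_1=V^{\bar\pi}$. Afterwards $V_k\ge V^{\bar\pi}$, so every old state has an old edge of nonnegative value. Jump edges and the jumping policy have negative value and never attain a maximum. For $k\ge1$, the iterates therefore coincide with those of A.3. The claim follows from $V_k\le O(kX)$, $V^*\ge0$ and $\|V^*\|\ge MH/3$. $\square$

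### A.5 PROOF OF THEOREM 4

For a finite walk $w$, let $\operatorname{val}_V(w)$ be its discounted reward plus $\gamma^{|w|}$ times $V$ at its last state. Suppose that $w=w_1w_2w_3$, where $w_2$ is a cycle. Expanding both sides verifies
$$\operatorname{val}_V(w_1w_2w_3)=(1-\gamma^{|w_2|})\operatorname{val}(w_1w_2^\infty)+\gamma^{|w_2|}\operatorname{val}_V(w_1w_3), \tag{13}$$
where $\operatorname{val}(w_1w_2^\infty)$ is the return of the infinite walk that repeats $w_2$.

**Lemma 4** *(Short Hops) In every iteration $k$ of a round except the first, and for every $s$, we have $V_k(s)=\operatorname{val}_{V_{k-1}}(w)$ for a walk $w$ from $s$ with $1\le|w|\le n$.*

*Proof:* Let $\pi$ belong to the round's set. If $h\ge n$, its $h$-step walk contains a cycle. By eq. (13), $(\mathcal B^\pi)^h\mathcal BV_{k-1}(s)$ is then a convex combination of $V^\pi(s)$ and the same expression with a smaller $h$. Eq. (2) gives $V_{k-1}\ge V^\pi$, and so $V^\pi\le\mathcal BV_{k-1}$. The supremum in eq. (1) is therefore attained with $h\le n-1$, followed by the one edge chosen by $\mathcal B$. $\square$

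Next, $W=\max_uV^{\mu^u}$ satisfies $W\le\mathcal B^{\mu_i}W$ by Step 4. Hence $V^{\mu_i}\ge W$. In particular, $V^{\mu_i}(u)$ is at least the return of every lasso recorded from $u$.

**Progress in one round.** Fix an optimal policy $\pi^*$ and one of its cycles $\mathcal C$. Let $e_k=V^*-V_k\ge0$, and put
$$\varepsilon_k=\min_{u\in\mathcal C}e_k(u),\qquad\zeta_i=\min_{u\in\mathcal C}\big(V^*-V^{\mu_i}\big)(u)\quad(i\ge1),\qquad\zeta_0=\|e_0\| .$$
Let $s^+$ be the successor of $s$ under $\pi^*$. Since $V_k\ge\mathcal B^{\pi^*}V_{k-1}$,
$$e_k(s)\le\gamma\,e_{k-1}(s^+),\qquad\text{and hence}\qquad\varepsilon_k\le\gamma\,\varepsilon_{k-1}. \tag{14}$$

Let $k=iK$, and let $u\in\mathcal C$ attain $\varepsilon_k$. The walk $w$ traced from $u$ has between $2n$ and $2n^2$ edges, and $\operatorname{val}_{V_{k-2n}}(w)=V_k(u)$. Step 2 erases $E$ edges and leaves a simple path $w'$ with at most $n-1$ edges. Put $q=2n-|w'|$, so that $n<q\le E\le2n^2$. Applying eq. (13) at each erasure gives
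$$V_k(u)\le(1-\gamma^E)V^{\mu_i}(u)+\gamma^E\operatorname{val}_{V_{k-2n}}(w').$$
The short path $w'$ was already accounted for $q$ iterations earlier. Precisely, eqs. (2) and (14) give
$$\operatorname{val}_{V_{k-2n}}(w')\le\mathcal B^{|w'|}V_{k-2n}(u)\le V_{k-q}(u)\le V^*(u)-\gamma^{-q}\varepsilon_k .$$
Combining the two displays yields $\varepsilon_k\ge(1-\gamma^E)\zeta_i+\gamma^{E-q}\varepsilon_k$, that is,
$$\zeta_i\le\Big(1-\gamma^{E-q}\,\frac{1-\gamma^q}{1-\gamma^E}\Big)\varepsilon_k .$$

Let $\theta=\gamma^{2n}$, so that $\gamma^{E-q}\ge\theta^n$. Concavity of $t\mapsto1-\gamma^t$ shows that the fraction is at least $q/E\ge1/(2n)$. Iteration $k-2n$ belongs to round $i$, so $\varepsilon_{k-2n}\le\zeta_{i-1}$, by eq. (2) if $i\ge2$ and by eq. (14) if $i=1$. Thus $\varepsilon_k\le\theta\zeta_{i-1}$. The function $\theta(1-\theta^n/(2n))$ is increasing on $[0,1]$, and therefore
$$\zeta_i\le\theta\Big(1-\frac{\theta^n}{2n}\Big)\zeta_{i-1}\le\min\Big\{\gamma^{2n},\ 1-\frac1{2n}\Big\}\,\zeta_{i-1}. \tag{15}$$

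**Point 1.** Under $\pi^*$, every state leads into some cycle $\mathcal C$ and reaches each state of that cycle within $n-1$ steps. Throughout round $i+1$, the iterates are at least $V^{\mu_i}$. Apply eq. (14) along the path to the state that attains $\zeta_i$. This gives
$$\|e_{(i+1)K}\|\le\max_{\mathcal C}\zeta_i, \tag{16}$$
and eq. (15) completes the proof of Point 1.

**Point 2.** For an edge $s\to s'$, let $\Delta=V^*(s)-r(s\to s')-\gamma V^*(s')\ge0$ be its gap. For $i\ge1$, the number $\zeta_i$ is the discounted sum of the gaps along a lasso of $\mu_i$. So it is a sum of at most $n$ nonnegative terms, one for each edge of that lasso. Each term is $\gamma^t\Delta$ or $\gamma^t\Delta/(1-\gamma^p)$, with $0\le t<n$ and $1\le p\le n$.

We have $H/n\le1/(1-\gamma^p)\le H$. By considering the largest term, every positive $\zeta_i$ therefore lies in one of at most $2m$ fixed intervals
$$\big[\gamma^nT/n,\ nT\big],\qquad T\in\{\Delta,H\Delta\}\ \text{ for an edge with gap }\Delta>0 .$$
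If $\zeta_i$ lies in such an interval, eq. (15) gives
$$\zeta_{i+1+j}\le\gamma^{2n}\Big(1-\frac1{2n}\Big)^jnT<\frac{\gamma^nT}n\qquad\text{for all }j>4n\ln n .$$
Each interval thus contains at most $4n\ln n+2$ terms of the nonincreasing sequence $(\zeta_i)_{i\ge1}$. Consequently $\zeta_i=0$ for all $i>2m(4n\ln n+2)$. This holds for every cycle of $\pi^*$, so eq. (16) gives $V_{(i+1)K}=V^*$. $\square$
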